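# HOW MUCH OF AN INCIDENCE STREAM DOES ONE PROPAGATED FEATURE LEAK?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Hypergraph benchmarks often include a feature file computed from the whole dataset. Under a chronological split such a file leaks, and we ask how much a single real-valued structural feature reveals. We answer this for personalized PageRank smoothing on the star expansion. Take a column of continuous noise, smooth it over the final hypergraph on $n$ nodes, and publish both columns, the smoothed one to $\gamma\log_2 n$ bits with $\gamma\ge1$. Consider any test window of $\Theta(n)$ joins with degrees $n^{o(1)}$ and Bayes log-risk $(1-o(1))\log n$. Up to $o(1)$, the fraction of this risk that the file removes is the expected fraction of test records that can be shared among their endpoints with load at most $\gamma$. This law gives a sharp precision threshold for recovering the test hypergraph, although either column alone leaks only $O(1)$ nats per query. A polynomial-time decoder succeeds at somewhat higher precision. The main step bounds the collisions of one adjacency matrix–vector product through a Fourier expansion in permanents.

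## 1 INTRODUCTION

A dynamic hypergraph can be recorded as a stream in which nodes join hyperedges one at a time. Anonymous (2027) formalizes such *incidence streams* and defines the leakage of an evaluation protocol as the information about the target that the protocol adds to the history. Their audit examines attributes read from the final data dump. A thread's final counts are worth 0.22–0.56 bits for predicting roles, and a user's final statistics change the mean reciprocal rank (MRR) for predicting joiners by at most 0.008.

That paper also points to a second kind of dump-time attribute, which it does not measure: centralities computed on the whole hypergraph (Choe et al., 2023). Features smoothed over the whole graph are of the same kind. Unlike a count, such a value depends on who the neighbors are, and it is stored with many more digits than a node identifier has. Its leading digits describe a vertex's position in the network. We ask what the remaining digits say about the test records.

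A file with $b$ bits per vertex cannot leak more than $b$ bits per vertex, nor more than the entropy of the test records. In general neither bound is attained. A vertex with few future records wastes its digits, and a densely connected set of vertices has too few.

We show that this local shortage is the only obstruction. Each future record carries $\log_2 n$ bits and may divide them in any proportion between its node and its hyperedge. Each vertex can hold $b$ bits. To first order, the leakage is the largest total that fits. Ordinary feature propagation therefore encodes the test window at the full rate that these capacities allow.

We make three contributions.

- We determine the leakage of one propagated feature to first order, with an explicit error bound that holds for an arbitrary law of the stream (Theorem 1).
- We derive the precision threshold for recovering the test hypergraph (Proposition 1). We also show that auditing columns separately misses the leak, and that delaying the dump need not remove it (Corollaries 2 and 3).
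- We give a polynomial-time decoder (Proposition 2) and compute both thresholds on uniform streams (Section 6).

## 2 RELATED WORK

**Leakage in temporal evaluation.** Features computed after the prediction time are a standard category of leakage (Kaufman et al., 2012). Recent work studies leaks caused by batching and by the early release of labels (Lampert et al., 2026; Wang et al., 2026). We use the definition of Anonymous (2027), whose Corollary 2 states when a dump-time attribute has positive leakage. Theorem 1 computes its size.

**Graphs from representations.** Embeddings can reveal the graph that produced them (Chanpuriya et al., 2021; Nguyen-Cong et al., 2026). Wu et al. (2024) prove that similarities of propagated Gaussian features detect the edges of a sparse graph once the feature dimension is polylogarithmic. Their attacker does not see the raw features. Ours does, and then one dimension suffices, with matching bounds on the number of bits. The idea that precision can substitute for the number of measurements appears in Gamarnik & Zadik (2018).

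**Graphs from short messages.** The closest results concern messages designed for reconstruction. Becker et al. (2011) recover graphs of bounded degeneracy by peeling, which is the idea behind Section 5. Montealegre et al. (2020) recover any hereditary class $(\mathcal G_k)$ from $O(\max_{k\le n}k^{-1}\log|\mathcal G_k|+\log n)$ bits per vertex. Their proof gives every vertex an independent hash function. In feature propagation all vertices use the same vector, and that vector depends on the graph. Even so, we obtain the exact constant, as well as the amount revealed below the threshold.

**Load balancing.** The capacity in Theorem 1 is determined by the balanced loads of Hajek (1990). Anantharam & Salez (2016) compute their limit on sparse random graphs.

## 3 PROPAGATED FEATURES ON INCIDENCE STREAMS

**The window.** Let $\mathcal V$ be a set of $n$ nodes and $\mathcal E$ a set of hyperedge identifiers. The star expansion has vertex set $W=\mathcal V\sqcup\mathcal E$, of size $N$. All records are joins with distinct timestamps, and their joint law is arbitrary. The records up to a cutoff generate the σ-algebra $\mathcal F_0$. Between the cutoff and the dump lies a *window* of $m$ records. Record $r_k$ says that at time $\tau_k$ node $v_k$ joins $e_k$, possibly with an attribute. The task T-JOIN predicts $v_k$ from

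$$\mathcal F_k^+=\mathcal F_0\vee\sigma(r_1,\dots,r_{k-1},\tau_k,e_k).$$

Every window record is a query. Each record is also an edge of the star expansion, and repeated incidences are parallel edges. We write $G_0$ for the graph of the history and $G$ for the graph of the window. The graph $G_0+G$ has adjacency matrix $A=A_{G_0}+A_G$ and degrees $d_w$.

**The feature file.** Each $w\in W$ has a raw feature $h_w\in[0,1)$ with a bounded density. These are independent of each other and of the stream. Let $P_{wu}=A_{wu}/d_w$, with $P_{ww}=1$ at isolated vertices. For $\alpha\in(0,1)$, personalized PageRank propagation (Gasteiger et al., 2019) returns the solution $x\in[0,1)^W$ of

$$x=(1-\alpha)h+\alpha Px. \tag{1}$$

The file contains $h$ and the first $b$ binary digits of each $x_w$:

$$Z=\lfloor Qx\rfloor,\qquad Q=2^b=n^\gamma .$$

Rounding in (1) gives, for every $w$,

$$\big|\,d_w\big(Z_w-(1-\alpha)Qh_w\big)-\alpha(AZ)_w\,\big|\le d_w. \tag{2}$$

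**Risk and leakage.** Logarithms are natural unless marked. Following Anonymous (2027), the Bayes log-risk and the leakage of an exposure $X$ are

$$R^\star=\frac1m\sum_kH(v_k\mid\mathcal F_k^+),\qquad \Lambda(X)=\frac1m\sum_kI(v_k;X\mid\mathcal F_k^+).$$

Exposing $X$ lowers the Bayes log-risk to $R^\star-\Lambda(X)$.

**Regime.** We fix a constant $C_0$ that bounds $N/n$, $m/n$, $\gamma$ and the densities of the $h_w$, and we let $n$ be large. Implied constants depend only on $C_0$ and $\alpha$. The law of the stream enters the error terms through

$$\kappa=(\log n-R^\star)+\frac1m\sum_k\mathbb E\log(d_{v_k}+d_{e_k}).$$

We call a sequence of streams *diffuse* if $m=\Theta(n)$ and $\kappa=o(\log n)$. The condition on $\kappa$ holds, for example, when degrees are $n^{o(1)}$ and the join intensities of non-members differ by factors $n^{o(1)}$.

## 4 WHAT THE FILE REVEALS, AND WHAT AN AUDIT MISSES

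### 4.1 The leakage law

**Definition 1 (Capacity).** *A $\gamma$-allocation gives each edge of $G$ two nonnegative shares, one at each endpoint, with sum at most $1$. The shares at each vertex must sum to at most $\gamma$. The capacity $\rho_\gamma(G)$ is the largest total share of a $\gamma$-allocation.*

Let $m(S)$ be the number of edges of $G$ inside $S$. The max-flow min-cut theorem gives

$$\rho_\gamma(G)=\min_{S\subseteq W}\big\{\gamma|S|+m-m(S)\big\}. \tag{3}$$

In particular, $\rho_\gamma(G)=m$ exactly when $\gamma$ is at least the maximum subgraph density $\max_{S\ne\emptyset} m(S)/|S|$.

**Theorem 1 (Leakage equals capacity).** *For every stream and every $\gamma\ge1$,*

$$m\,\Lambda(h,Z)=\mathbb E[\rho_\gamma(G)]\,\log n+O(m\kappa+n\log\log n).$$

*For diffuse streams, therefore, $\Lambda(h,Z)/R^\star=\mathbb E[\rho_\gamma(G)]/m+o(1)$.*

The leading term does not depend on $\alpha$, on the law of $h$ or on the graph of the history.

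The proof is in Appendix A. For the upper bound, $Z$ is almost determined by its values on a set $S$ together with the edges not inside $S$. For the lower bound, (2) shows that the file almost determines the product $A_GZ$, and we must show that few graphs share this product. A union bound over competitors $\tilde G$ is too weak. The chance of a collision is governed by the rank of $A_G-A_{\tilde G}$, which can be far below its number of nonzero rows. Appendix B counts all collisions at once as the mean square of a product of permanents. The shares of an allocation become the exponents in Hölder's inequality.

**Corollary 1 (Sampled ranking).** *Let the streams be diffuse, with $\gamma\ge1$ and $\mathbb E\rho_\gamma(G)=m-o(n)$. Rank each joiner against a fixed number of negatives, drawn uniformly from a pool of at least $n^\epsilon$ nodes for a fixed $\epsilon>0$. Then a predictor that reads the file has expected MRR $1-o(1)$.*

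### 4.2 Recovering the window

We call the window *recoverable* if, with probability $1-o(1)$, some function of $(\mathcal F_0,h,Z)$ returns the dump-time member sets of all but $o(n)$ hyperedges. This function sees no window record.

**Proposition 1 (Recovery threshold).** *Let the streams be diffuse, with $\sum_wd_w^2\le C_0n$ with probability $1-o(1)$. Fix $\epsilon>0$. (i) If $\mathbb E\rho_{\gamma'}(G)=m-o(n)$ for some $\gamma'\in[1,\gamma-\epsilon]$, the window is recoverable. (ii) If $\mathbb E\rho_\gamma(G)\le m-\epsilon n$, it is not.*

### 4.3 Two precautions that can fail

One precaution is to audit each column of the file separately.

**Corollary 2 (Single columns).** *For every stream, $\Lambda(h)=0$ and $m\Lambda(Z)=O(n)$.*

Under the assumptions of Corollary 1, each column thus removes a vanishing fraction of the risk, while the two together remove almost all of it.

Another precaution is to stop the evaluation well before the dump.

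**Corollary 3 (Delayed dumps).** *Let $\gamma\ge1$, score only the first $m'$ window records, and let $G'$ be the graph of the others. The total leakage of the scored queries is*

$$\mathbb E[\rho_\gamma(G)-\rho_\gamma(G')]\log n+O(m\kappa+n\log\log n).$$

*The difference of capacities is at most $\sum_w(\gamma-\frac12\deg_{G'}w)_+$. It is at least the number of scored records whose hyperedge has at most $\gamma$ window records.*

A delay therefore helps when all vertices stay active. It does not protect small hyperedges, such as short question threads.

## 5 THE PEELING DECODER

The estimator of Proposition 1 is an exhaustive search. For an efficient one, suppose that the file also lists the degrees $d_w$. This adds only $O(n)$ nats to the total leakage. Fix an integer $1\le j<\gamma$.

**Search.** The decoder starts from the edges of $G_0$. At a vertex $w$ with between $1$ and $j$ missing edges, it tries every multiset of missing neighbors and checks (2).

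**Commit.** If exactly one multiset passes, the decoder adds its edges. A vertex is examined again whenever its number of missing edges changes. Each vertex is searched at most $j$ times, so the searches cost $O(n^{j+1})$ arithmetic operations.

We compare the decoder with *ideal peeling* of $G$. Each round of ideal peeling deletes all edges at vertices of current degree at most $j$, and the process ends at the $(j+1)$-core.

**Proposition 2 (Efficient recovery).** *Condition on a stream with all $d_w\le\Delta$. (i) The decoder never adds a wrong edge. (ii) An edge deleted in the first $t$ rounds of ideal peeling is recovered with probability $1-O(\Delta^{t+j+1}n^{j-\gamma})$. (iii) All edges outside the $(j+1)$-core are recovered with probability $1-O(\Delta^{j+1}n^{j+1-\gamma})$.*

The proof does not use bipartiteness. It also covers files that list only nodes and propagate over the multigraph of co-memberships. In that case the decoder recovers future co-memberships.

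## 6 UNIFORM STREAMS

**Model.** Let $|\mathcal E|=n$ and $m=\lfloor cn\rfloor$, with a history of $O(n)$ records. Times are deterministic, there are no attributes, and all incidences are independent and uniform on $\mathcal V\times\mathcal E$. Without the file, no predictor beats chance.

**Loads.** A *balanced allocation* splits each edge fully between its endpoints and gives nothing to an endpoint whose total load exceeds that of the other. We use Theorems 1 and 2 of Anantharam & Salez (2016). If finite simple graphs converge locally to the Poisson($c$) Galton–Watson tree, their empirical balanced loads converge in law to a variable $\ell$ with mean $c/2$, and

$$\Psi_c(\gamma):=\mathbb E(\ell-\gamma)_+=\max\Big\{\tfrac c2\Pr(\xi_1+\xi_2>1)-\gamma\Pr(\xi_1+\dots+\xi_D>\gamma)\Big\}.$$

Here $D$ is Poisson($c$), and the $\xi_i$ are i.i.d. and independent of $D$. The maximum is over laws on $[0,1]$ for which $1-\gamma+\xi_1+\dots+\xi_D$, clipped to $[0,1]$, has the law of $\xi_1$. Let $\varrho(c)=\sup\{\gamma:\Psi_c(\gamma)>0\}$.

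**Corollary 4 (Uniform streams).** *Let $\gamma\to\gamma_0>1$. (i) $\Lambda(h,Z)/\log n\to1-2\Psi_c(\gamma_0)/c$. (ii) The window is recoverable if $\gamma_0>\varrho(c)$, and it is not if $\gamma_0<\varrho(c)$. (iii) If $j<\gamma_0$ and $c<\inf_{\lambda>0}\lambda/\Pr(\mathrm{Poisson}(\lambda)\ge j)$, the peeling decoder misses $o(n)$ edges in expectation.*

Table 1: Records per node up to which the window is recovered, for $\gamma_0$ just above $j$. The first row lists the $j$-orientability thresholds (Cain et al., 2007; Fernholz & Ramachandran, 2007), below which $\varrho(c)\le j$. The second lists the $(j+1)$-core thresholds (Pittel et al., 1996).

| Decoder | $j=2$ | $j=3$ | $j=4$ |
|---|---|---|---|
| Exhaustive search | 3.59 | 5.75 | 7.84 |
| Peeling | 3.35 | 5.15 | 6.80 |

**Scale.** On the five sites of Anonymous (2027), a precision of $b=53$ bits corresponds to $\gamma$ between 3.2 and 4.0. Their threads average 3.3 to 7.4 members. These numbers only indicate the relevant range of parameters, because our error terms need not be small at these sizes.

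## 7 CONCLUSION

A feature propagated over the final hypergraph leaks the fraction of the test window that its digits can hold, and (3) gives this fraction. Above a sharp precision threshold, a column of noise and its smoothed copy determine almost the whole window.

The law requires a continuous raw feature, values for both nodes and hyperedges, and $\gamma\ge1$. It does not cover PageRank with a constant restart vector. We also leave open whether a polynomial-time decoder can close the gap in Table 1.

## A PROOFS

Put $M=C_0/(1-\alpha)$ and $\mathrm{Err}=m\kappa+n\log\log n$. We use two counting facts throughout. Graphs on $W$ with at most $m$ edges have $e^{O(n)}$ possible degree sequences. Given its hyperedge degrees, a bipartite graph with $m'$ edges has at most $n^{m'}$ possibilities.

### A.1 Two reductions

**Lemma 1.** *Given the stream, $x_S$ has density at most $M^{|S|}$ for every $S\subseteq W$. Hence $Z_S$ takes each value with conditional probability at most $(M/Q)^{|S|}$, and $I(\text{stream};Z)\le N\log M$.*

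*Proof.* We have $x=(1-\alpha)Rh$ with $R=(I-\alpha P)^{-1}$. Given $h_{S^c}$, the vector $x_S$ is a translate of $(1-\alpha)R_{SS}h_S$. It therefore suffices to show $\det R_{SS}\ge1$. Jacobi's identity gives

$$\det R_{SS}=\frac{\det(I-\alpha P_{S^cS^c})}{\det(I-\alpha P)}=\exp\sum_{k\ge1}\frac{\alpha^k}k\Big(\operatorname{tr}P^k-\operatorname{tr}\big[(P_{S^cS^c})^k\big]\Big)\ge1,$$

because $P$ is nonnegative. Finally, $H(Z)\le N\log Q$ and $H(Z\mid\text{stream})\ge N\log(Q/M)$. ∎

**Lemma 2.** *We have*

$$m\log n-m\kappa\le H(G\mid\mathcal F_0)\le m\log n+O(n),$$

$$0\le H(Z\mid h,\mathcal F_0)-m\Lambda(h,Z)\le m\kappa+O(n).$$

*Proof.* The upper bound on $H(G\mid\mathcal F_0)$ follows from the counting facts. Reveal the window along the chain

$$\mathcal F_0\subseteq\mathcal F_1^+\subseteq\mathcal F_1^+\vee\sigma(v_1)\subseteq\mathcal F_2^+\subseteq\dots\subseteq\mathcal F_m^+\vee\sigma(v_m).$$

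The amounts of information about $G$ in these steps sum to $H(G\mid\mathcal F_0)$. Given $G$ and $e_k$, the node $v_k$ has at most $d_{e_k}$ possible values. The steps that reveal a joiner therefore contribute at least

$$\sum_k\big(H(v_k\mid\mathcal F_k^+)-\mathbb E\log d_{e_k}\big)\ge m\log n-m\kappa .$$

This proves the lower bound, and it leaves at most $m\kappa+O(n)$ for the other steps.

Conditioning on the independent vector $h$ changes none of these quantities. Given $(h,\mathcal F_0)$, the vector $Z$ is a function of $G$. So the amounts of information about $Z$ along the chain sum to $H(Z\mid h,\mathcal F_0)$. The joiner steps contribute $\sum_kI(v_k;Z\mid h,\mathcal F_k^+)=m\Lambda(h,Z)$. By data processing, the other steps contribute at most $m\kappa+O(n)$. ∎

### A.2 Theorem 1

By Lemma 2, it suffices to prove

$$\mathbb E\rho_\gamma(G)\log n-O(\mathrm{Err})\le H(Z\mid h,\mathcal F_0)\le\mathbb E\rho_\gamma(G)\log n+O(n). \tag{4}$$

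**Upper bound.** Let $S=S(G)$ attain (3), and let $G^S$ consist of the edges of $G$ not inside $S$. The set $S$ and the degrees of $G^S$ have entropy $O(n)$. Given them, $(G^S,Z_S)$ takes at most $n^{m-m(S)}Q^{|S|}=n^{\rho_\gamma(G)}$ values.

Fix $h$ and $G_0$, and take two windows with the same $(S,G^S,Z_S)$. Their matrices $P$ have the same rows outside $S$. The difference $u$ of their solutions to (1) thus satisfies $|u_w|<1/Q$ on $S$ and $u_w=\alpha(Pu)_w$ off $S$. Hence $\|u\|_\infty<1/Q$, and at most $2^N$ values of $Z$ remain. This proves the upper bound, for every $\gamma>0$.

**Templates.** A *template* $\Sigma$ is a list of classes $q$. Each class has sets $V_q\subseteq\mathcal V$ and $E_q\subseteq\mathcal E$ of equal size $m_q$, and shares $s_q,s'_q\ge0$ with $s_q+s'_q\le1$. A *slot* is a pair $(q,w)$ with $w\in V_q\cup E_q$. Its share $s_{q,w}$ is $s_q$ on $V_q$ and $s'_q$ on $E_q$. We require $\sum_qm_q=m$, and $\sum_qs_{q,w}\le\gamma$ for every $w$. Write $|\Sigma|$ for the sum of the shares of all slots.

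A *filling* $\pi$ consists of one bijection $V_q\to E_q$ for each class. The union of these matchings has adjacency matrix $A_\pi$.

Appendix B defines *flat* vectors in $\mathbb Z_Q^W$. Lemma 3 shows that $Z$ is flat with probability at least $1-1/n$. Lemma 4 shows that, for every flat $z$ and every template,

$$\#\{(\pi,\pi'):A_\pi z\equiv A_{\pi'}z \bmod Q\}\le n^{2m-|\Sigma|}\,e^{O(n\log\log n)}. \tag{5}$$

**A template for the window.** Make the following choices as deterministic functions of $G$. Take an optimal $\gamma$-allocation and round its shares down to multiples of $1/\lceil\log n\rceil$. Color the edges greedily with positive integers so that adjacent edges differ. An edge $(v,e)$ then has color at most $d_v+d_e$. Group the edges by their color and their two shares.

Each group is a matching, so we obtain a template $\Sigma$ and a filling $\pi$ with $A_\pi=A_G$. Moreover,

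$$|\Sigma|\ge\rho_\gamma(G)-2m/\log n,\qquad H(\Sigma)=O(\mathrm{Err}).$$

For the entropy bound, encode the degree sequence and then the class of each slot. With a prefix code for the integers, a slot of color $i$ costs $O(\log i+\log\log n)$.

**The product has large entropy.** Let $Y=A_GZ\bmod Q$ and $\mathcal H=\mathcal F_0\vee\sigma(Z,\Sigma)$. Lemmas 1 and 2 give

$$H(\pi\mid\mathcal H)\ge H(G\mid\mathcal F_0)-I(G;Z\mid\mathcal F_0)-H(\Sigma)\ge m\log n-O(\mathrm{Err}).$$

Let $\pi'$ be a conditionally independent copy of $\pi$ given $(\mathcal H,Y)$. When $Z$ is flat, $(\pi,\pi')$ is one of the pairs counted in (5). Otherwise it has at most $n^{2m}$ values. Therefore

$$2H(\pi\mid\mathcal H)-H(Y\mid\mathcal H)=H(\pi,\pi'\mid\mathcal H)\le(2m-\mathbb E|\Sigma|)\log n+O(n\log\log n).$$

The last two displays yield

$$H(Y\mid Z,\mathcal F_0)\ge H(Y\mid\mathcal H)\ge\mathbb E\rho_\gamma(G)\log n-O(\mathrm{Err}).$$

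**The file almost determines the product.** Fix $(h,Z,\mathcal F_0)$ and the degrees of $G$. If $w$ is isolated in $G$, then $Y_w=0$. Otherwise (2) leaves at most $3d_w/\alpha$ values for $Y_w$. Hence $H(Y\mid h,Z,\mathcal F_0)\le2m\kappa+O(n)$. Since $h$ is independent of the stream,

$$H(Z\mid h,\mathcal F_0)=I(G;h,Z\mid\mathcal F_0)\ge I(G;h\mid Z,\mathcal F_0)\ge I(Y;h\mid Z,\mathcal F_0).$$

The last term is $H(Y\mid Z,\mathcal F_0)-H(Y\mid h,Z,\mathcal F_0)$, which gives the lower bound in (4). ∎

### A.3 Consequences

**Corollary 1.** By Theorem 1, the remaining Bayes log-risk is $o(\log n)$. By Markov's inequality, the joiner of a uniform query has posterior probability at least $n^{-\epsilon/2}$ with probability $1-o(1)$. At most $n^{\epsilon/2}$ nodes have so large a posterior. The negatives avoid all of them with probability $1-o(1)$. ∎

**Corollary 2.** The vector $h$ is independent of the stream. The chain rule and Lemma 1 give $m\Lambda(Z)\le I(\text{stream};Z)\le N\log M$. ∎

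**Corollary 3.** Apply Theorem 1 to the whole window and to its last $m-m'$ records, and subtract. The quantity $m\kappa$ is a sum of nonnegative terms over records, so the stated error covers both applications.

Splitting each edge equally and capping the loads gives $\rho_\gamma(G')\ge\sum_w\min(\gamma,\frac12\deg_{G'}w)$. Together with $\rho_\gamma(G)\le\gamma N$, this proves the upper bound. For the lower bound, extend an optimal allocation of $G'$ by giving each of the stated records entirely to its hyperedge. The load there is at most its degree in $G$, hence at most $\gamma$. ∎

**Proposition 1(i).** We build a short list from the leading digits and select from it with the remaining ones.

Let $Q'=2^{\lceil\gamma'\log_2n\rceil}$, $Z'=\lfloor Q'x\rfloor$ and $h'=\lfloor Q'h\rfloor$. Both vectors can be read from the file. Each $x_w$ is an average of entries of $h$, so the graph and $h'$ leave at most $2^N$ values for $Z'$. Conversely, by (1), the graph and $Z'$ leave $e^{O(n)}$ values for $h'$. Applying (4) at precision $Q'$ gives

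$$I(G;Z'\mid h',\mathcal F_0)\ge H(Z'\mid h,\mathcal F_0)-N\log2\ge m\log n-o(n\log n).$$

Thus $H(G\mid\mathcal F_0,h',Z')=o(n\log n)$. By Markov's inequality, $(\mathcal F_0,h',Z')$ determines a list of $n^{o(n)}$ windows that contains $G$ with probability $1-o(1)$. Discard those with $\sum_wd_w^2>C_0n$. Output any remaining window that reproduces $Z$ from $h$.

Fix $\eta>0$, a stream that satisfies the degree bound, and a value of $Z'$. This confines $x$ to a cube of side $1/Q'$. Over all compatible values of $h'$, the lists contain $n^{o(n)}$ windows. Take one of them, with walk matrix $\tilde P$ and degrees $\tilde d_w$, such that $B=P-\tilde P$ has at least $\eta n$ nonzero rows. Its solution $\tilde x$ of (1) satisfies $\alpha Bx=(I-\alpha\tilde P)(x-\tilde x)$. It can therefore reproduce $Z$ only if

$$\|Bx\|_\infty\le2/(\alpha Q). \tag{6}$$

Put $\delta_w=d_w+\tilde d_w+2$. Column $w$ of $B$ has at most $\delta_w$ nonzero entries. The nonzero entries of row $w$ have modulus at least $\delta_w^{-2}$. Repeatedly choose a nonzero entry in a remaining row, and delete all rows that are nonzero in its column. This produces a triangular $r\times r$ submatrix whose determinant has modulus at least $\prod_w\delta_w^{-2}=e^{-O(n)}$. By Cauchy–Schwarz, $\eta n\le(r\sum_w\delta_w^2)^{1/2}$, so $r=\Omega(\eta^2n)$.

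Integrating first over the $r$ chosen coordinates shows that (6) holds on at most a fraction $e^{O(n)}(Q'/Q)^r=n^{-\Omega(\epsilon\eta^2n)}$ of the cube. Sum over the $n^{o(n)}$ windows and over all cubes, and multiply by the density bound $M^N$. The result tends to zero. So, for every $\eta>0$, the output has fewer than $\eta n$ wrong rows with probability $1-o(1)$. A correct row determines the member set of its hyperedge. ∎

**Proposition 1(ii).** Suppose that recovery succeeds and the degree bound holds. By Cauchy–Schwarz, the wrong hyperedges have $o(n)$ members in total, so they can be corrected with $o(n\log n)$ nats. The multiplicities of $G$ on the $O(n)$ known incidences cost $O(n)$ more. The failure event has probability $o(1)$, so $H(G\mid\mathcal F_0,h,Z)=o(n\log n)$. However, Lemma 2 and (4) give

$$H(G\mid\mathcal F_0,h,Z)=H(G\mid\mathcal F_0)-H(Z\mid h,\mathcal F_0)\ge(\epsilon-o(1))\,n\log n,$$

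a contradiction. ∎

**Proposition 2.** If all earlier additions are correct, the true multiset passes (2). This proves (i) by induction.

Call $w$ *ambiguous* if there are distinct multisets $L,L'$ of equal size at most $j$, with $L$ among the neighbors of $w$, such that

$$\Big|\sum_{u\in L}x_u-\sum_{u\in L'}x_u\Big|\le(2\Delta/\alpha+j)/Q .$$

By (2), a search can fail only at an ambiguous vertex. The difference of sums is a nonzero integer linear form in at most $2j$ coordinates. By Lemma 1, the inequality has probability $O(\Delta/Q)$. There are $O(\Delta^jn^j)$ pairs $(L,L')$, so $w$ is ambiguous with probability $O(\Delta^{j+1}n^{j-\gamma})$.

Suppose that ideal peeling deletes an edge at $w$ in round $t$. The decoder recovers it provided that $w$ is not ambiguous and the edges at $w$ deleted earlier are recovered. There are at most $\Delta-1$ such edges. By induction, it suffices that a fixed set of at most $\Delta^t$ vertices contains no ambiguous one. A union bound over this set gives (ii), and a union bound over $W$ gives (iii). ∎

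**Corollary 4.** Here $R^\star=\log n$, and $\kappa=O(1)$ by Jensen's inequality. With probability $1-o(1)$, we have $\sum_wd_w^2=O(n)$ and $\max_wd_w\le\log n$. The graph $G$ converges locally, in probability, to the Poisson($c$) tree. It has $O(1)$ repeated edges in expectation, and deleting one changes $\rho_\gamma$ by at most $1$.

For balanced loads $\ell_w$ we have $\rho_\gamma=\sum_w\min(\gamma,\ell_w)$. Indeed, scaling down the shares at overloaded vertices gives an allocation of this value, and $S=\{w:\ell_w>\gamma\}$ gives the same value in (3). Hence $\mathbb E\rho_\gamma(G)/(2n)\to c/2-\Psi_c(\gamma_0)$. Theorem 1 and Proposition 1 now give (i) and (ii).

On the limiting tree, an edge survives $t$ rounds of ideal peeling with probability $\beta_t^2$, where $\beta_0=1$ and $\beta_{t+1}=\Pr(\mathrm{Poisson}(c\beta_t)\ge j)$. The condition on $c$ excludes a positive fixed point, so $\beta_t\downarrow0$. For (iii), apply Proposition 2(ii) with $t$ fixed and then let $t\to\infty$. ∎

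## B COLLISIONS OF ONE MATRIX–VECTOR PRODUCT

Throughout, $\gamma\ge1$ and $\chi(t)=\exp(2\pi\mathrm it/Q)$. Call $z\in\mathbb Z_Q^W$ *flat* if every function $f(t)=\sum_wa_w\chi(tz_w)$ with $|a_w|\le1$ satisfies

$$\frac1Q\sum_{t\in\mathbb Z_Q}\Big(1+\frac{|f(t)|^2}n\Big)^\gamma\le K,\qquad K=C_1(\log n)^{2\gamma}. \tag{7}$$

Here $C_1\ge1$ is a sufficiently large constant.

For independent frequencies, estimates of this kind go back to Bourgain (1989) and Rudelson & Vershynin (2008). The coordinates of $Z$ are dependent, so we give a proof. It uses Maurey's sampling argument.

**Lemma 3.** *$Z$ is flat with probability at least $1-1/n$.*

*Proof.* For a fixed $B\subseteq\mathbb Z_Q$, let $X_B=\#\{w:Z_w\in B\}$. By Lemma 1,

$$\mathbb E\,2^{X_B}=\sum_{S\subseteq W}\Pr(Z_w\in B\text{ for all }w\in S)\le(1+M|B|/Q)^N .$$

Therefore $\Pr(X_B\ge2MN|B|/Q+a)\le2^{-a}$ for every $a\ge0$.

Call a function $y\mapsto\zeta\chi(ty)$ with $\zeta\in\{\pm1,\pm\mathrm i\}$ an *atom*. For $l\ge0$, let $\mathcal A_l$ be the set of averages of $k_l=\lceil512\cdot4^l\log Q\rceil$ atoms. It has at most $(4Q)^{k_l}$ elements. Apply the tail bound to each set $B=\{|g'|\ge\frac34 2^{-l}\}$ with $g'\in\mathcal A_l$, taking $a=k_l\log_2(4Q)+l+1+\log_2n$. With probability at least $1-1/n$, all these sets, for all $l$, satisfy

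$$X_B\le2MN|B|/Q+O(4^l\log^2n). \tag{8}$$

Assume (8) and fix $f$. Order $\mathbb Z_Q$ as $t_1,t_2,\dots$ by decreasing $|f|$, and fix $r\le Q$. Choose $\zeta_i\in\{\pm1,\pm\mathrm i\}$ with $\operatorname{Re}\zeta_if(t_i)\ge|f(t_i)|/\sqrt2$, and put $g(y)=r^{-1}\sum_{i\le r}\zeta_i\chi(t_iy)$. Then $|g|\le1$, the mean of $|g|^2$ is $1/r$, and

$$|f(t_r)|/\sqrt2\le\operatorname{Re}\sum_wa_wg(Z_w)\le\sum_w|g(Z_w)| .$$

Sample $k_l$ of the atoms of $g$ with replacement. Hoeffding's inequality and a union bound over $\mathbb Z_Q$ show that some $g'\in\mathcal A_l$ has $\|g-g'\|_\infty\le2^{-l}/4$. Its set $B$ contains $\{|g|\ge2^{-l}\}$ and lies inside $\{|g|\ge2^{-l-1}\}$. By Markov's inequality, $|B|/Q\le4^{l+1}/r$. Now (8) gives

$$\#\{w:|g(Z_w)|\ge2^{-l}\}\le4^lD_r,\qquad D_r=O(n/r+\log^2n).$$

It follows that

$$\sum_w|g(Z_w)|\le\sum_{l\ge0}2^{1-l}\min(N,4^lD_r)=O\big(\sqrt{ND_r}\big).$$

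Hence $|f(t_r)|^2/n=O(n/r+\log^2n)$. Since $Q=n^\gamma$, the left side of (7) is $O\big((\log n)^{2\gamma}+\sum_{r\le Q}r^{-\gamma}\big)$. This is at most $K$ because $\gamma\ge1$. ∎

**Lemma 4.** *Inequality (5) holds for every flat $z$ and every template $\Sigma$.*

*Proof.* **Permanents.** Let $y$ be uniform on $\mathbb Z_Q^W$. For each class, define the $V_q\times E_q$ matrix $U^q_{ve}=\chi(y_vz_e+y_ez_v)$. By orthogonality of characters, the number of colliding pairs is

$$\mathbb E_y\Big|\sum_\pi\chi(y^\top A_\pi z)\Big|^2=\mathbb E_y\prod_q|\operatorname{per}U^q|^2. \tag{9}$$

**Three bounds for each class.** Fix $y$. For a slot $(q,w)$, let $O_{q,w}$ be the side of class $q$ that does not contain $w$. Given signs $\sigma$ on the $2m$ slots, put

$$F_{q,w}=\sum_{u\in O_{q,w}}\sigma_{q,u}\,\chi(y_uz_w)\,\chi(y_wz_u).$$

Glynn's formula (Glynn, 2010) states that $\operatorname{per}U=\mathbb E_\sigma\big[\prod_e\sigma_e\prod_v\sum_e\sigma_eU_{ve}\big]$ for independent uniform signs. Applying it to $U^q$ and to its transpose, we can choose $\sigma$ so that, for every $q$,

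$$|\operatorname{per}U^q|\le\prod_{v\in V_q}|F_{q,v}|,\qquad|\operatorname{per}U^q|\le\prod_{e\in E_q}|F_{q,e}| .$$

We also have $|\operatorname{per}U^q|\le m_q!\le n^{m_q}$. Take the geometric mean of these three bounds with weights $s_q$, $s'_q$ and $1-s_q-s'_q$. Squaring and multiplying over classes gives

$$\prod_q|\operatorname{per}U^q|^2\le n^{2m-|\Sigma|}\prod_{(q,w)}\big(|F_{q,w}|^2/n\big)^{s_{q,w}}. \tag{10}$$

**Subsampling.** As a function of $y_w$, each $F_{q,w}$ has the form required in (7), but its coefficients depend on the other coordinates of $y$. We reduce this dependence to a small set of coordinates, in the spirit of Chatterjee & Dembo (2016).

Let $T\subseteq W$ contain each vertex independently with probability $p=1/\log n$. Let $F^T_{q,w}$ be the sum $F_{q,w}$ restricted to $u\in T$, and put $\varepsilon_{q,w}=|F_{q,w}-F^T_{q,w}/p|^2/n$. The sum has at most $n$ terms of modulus one, so $\mathbb E_T\,\varepsilon_{q,w}\le1/p$. By Markov's inequality, some $T$ satisfies both $|T|\le3pN$ and $\sum\varepsilon_{q,w}\le6m/p$. For this $T$,

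$$|F_{q,w}|^2/n\le2p^{-2}(1+\varepsilon_{q,w})\big(1+|F^T_{q,w}|^2/n\big).$$

All shares are at most $1$, so the AM–GM inequality gives

$$\prod_{(q,w)}\big(2p^{-2}(1+\varepsilon_{q,w})\big)^{s_{q,w}}\le\big(2p^{-2}(1+3/p)\big)^{2m}=e^{O(n\log\log n)} .$$

**Decoupling.** A *label* is a triple $\omega=(\sigma,T,\theta)$ with $|T|\le3pN$ and $\theta\in\mathbb Z_Q^T$. There are at most $2^{2m+N}Q^{3pN}=e^{O(n)}$ labels. Each label defines functions

$$f^\omega_{q,w}(t)=\sum_{u\in O_{q,w}\cap T}\sigma_{q,u}\,\chi(\theta_uz_w)\,\chi(tz_u),$$

which do not depend on $y$ and satisfy (7). For the $\sigma$ and $T$ chosen above and $\theta=y_T$, we have $F^T_{q,w}=f^\omega_{q,w}(y_w)$. Bounding the term of this one label by the sum over all labels, we obtain from (10), for every $y$,

$$\prod_q|\operatorname{per}U^q|^2\le n^{2m-|\Sigma|}e^{O(n\log\log n)}\sum_\omega\prod_{w\in W}\ \prod_{q:\,w\in V_q\cup E_q}\Big(1+\frac{|f^\omega_{q,w}(y_w)|^2}n\Big)^{s_{q,w}}.$$

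For a fixed label, the factors at different vertices are independent. At each vertex $\sum_qs_{q,w}/\gamma\le1$, so Hölder's inequality and (7) bound the mean of its factor by $K$. The mean of the sum over labels is therefore at most $e^{O(n)}K^N=e^{O(n\log\log n)}$. With (9), this proves (5). ∎
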